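\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\TS}{\mathrm{TS}_\alpha}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\title{On the Number of Jumps Needed to Approximate a Tempered Stable Subordinator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scaled Poisson mixture replaces a subordinator by a compound Poisson distribution. We ask how few jumps such a replacement can have. For a tempered stable subordinator with index $\alpha\in(0,1)$, we show that the smallest expected number of jumps of a compound Poisson distribution within distance $\eps$ is asymptotic to $K_\alpha(\log 1/\eps)^{1+\alpha}$ as $\eps\downarrow0$. The constant $K_\alpha$ is explicit. It is the same in total variation and in $L^p$ for each $p\in[1,\infty]$, and it depends on neither the scale nor the tempering function. We also find the exact constants for approximation by finite activity subordinators with drift, and by arbitrary infinitely divisible distributions with a finite L\'evy measure. A simulation method based on Gaussian quadrature attains the optimal order.
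\end{abstract}

\section{Introduction}

A tempered stable (TS) subordinator is a sum of infinitely many positive jumps. See \cite{Rosinski} and \cite{Grabchak} for the theory of these distributions and their uses. For simulation, such a sum is often replaced by one with finitely many jumps. Grabchak and Saba \cite{GS} replace a subordinator $X$ by the scaled Poisson mixture $aZ(X/a)$, where $Z$ is an independent Poisson process with rate $1$. When $X$ is TS with index $\alpha\in(0,1)$ and has a finite mean, they bound the Kolmogorov error by $\cO(a^{1/(2-\alpha)})$, and they give related bounds in $L^p$. They also note that the mixture is compound Poisson, and their Algorithm 2 generates it one jump at a time. The expected number of jumps is of order $a^{-\alpha}$.

Unlike truncation, this method changes the sizes of the jumps, and it aims only at the distribution of their sum. This leads to the following question. If the jumps may be redesigned in any way, how many are needed, on average, to come within $\eps$ of $X$? We show that, for every TS subordinator with index $\alpha\in(0,1)$, the answer is
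\begin{equation}\label{eq: intro}
(1+o(1))K_\alpha\left(\log\frac1\eps\right)^{1+\alpha},\qquad
K_\alpha:=\frac{\Gamma(1-\alpha)}{\cos(\pi\alpha/2)}\left(\frac{\alpha}{2\pi(1+\alpha)}\right)^{\alpha},
\end{equation}
in total variation and in each of the $L^p$ distances used in \cite{GS}. Allowing a drift and a Gaussian part changes only the constant, which we also compute.

The earlier bounds on the distance that we know of are polynomial in the number of jumps. They include the bounds for Gaussian approximation of small jumps in \cite{AR}, and those for accompanying compound Poisson distributions in \cite{AH} and \cite{FMN}. Chi \cite{Chi} matches five cumulants. For a truncated stable subordinator this gives a total variation error of $\cO(\lambda^{-2})$, using a drift, a Gaussian part, and of order $\lambda$ jumps. Tankov \cite{Tankov} and Kohatsu-Higa, Ortiz-Latorre, and Tankov \cite{KOT} match any fixed number of moments of the L\'evy measure, and get weak errors of any polynomial order for stochastic differential equations. These two papers are the closest to our question, since they optimize at a fixed jump intensity. However, what they optimize is an upper bound on the error, not a distance between distributions.

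In method, the closest work is that of Hackmann and Kuznetsov \cite{HK}. They use Gaussian quadrature to approximate L\'evy processes with completely monotone jumps, and prove that the Laplace exponents converge exponentially fast on compact sets. Their Theorem 3 gives three approximations of a subordinator, one in each of the three classes studied below. Our constants come from a limit of Gauss--Laguerre rules whose nodes are squared zeros of a Bessel function, up to scale. Quadrature at Bessel zeros is due to Frappier and Olivier \cite{FO}, see also \cite{GR}. We prove the version that we need. Blaschke products and outer functions are used in their standard roles.

Section \ref{sec: background} sets up the problem and Section \ref{sec: main} states the solution. Section \ref{sec: quad} describes a simulation method of optimal order. All proofs are collected in Section \ref{sec: proofs}, and Section \ref{sec: ext} discusses other metrics and the limits of the method.

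We use the following notation. For a measure $N$, we write $|N|$ for its total mass and $N|_I$ for its restriction to a set $I$. The Fourier transform of a finite measure is $\hat N(s)=\int e^{isx}N(\rd x)$, and $\delta_x$ is the point mass at $x$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $x_+=x\vee0$. We write $(x)_n=x(x+1)\cdots(x+n-1)$, and $[f]_j$ for the Taylor polynomial of $f$ of degree $j$ at the origin. Finally, $L^{\cO(1)}$ is any quantity bounded by a fixed power of $L$ as $L\to\infty$.

\section{Background}\label{sec: background}

For a possibly signed measure $N$ on $\mathbb R\setminus\{0\}$ that integrates $1\wedge|x|$, let
$$
\Psi_N(z)=\int(e^{-zx}-1)N(\rd x).
$$
If $N\ge0$, $d\in\mathbb R$, and $v\ge0$, then $\nu=\ID(d,v,N)$ denotes the infinitely divisible distribution with $\int e^{-zx}\nu(\rd x)=e^{\Psi_\nu(z)}$, where
$$
\Psi_\nu(z)=-dz+\tfrac12vz^2+\Psi_N(z).
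$$
This holds for imaginary $z$, and for $\Re z\ge0$ when the support of $N$ is bounded below. In the latter case, for $\tau>0$, the function $\Psi_\nu(z+\tau)-\Psi_\nu(\tau)$ is the exponent of the Esscher transform $\ID(d-v\tau,v,e^{-\tau x}N(\rd x))$. We abbreviate $\ID(0,0,N)$ to $\ID_0(N)$. The expected number of jumps of $\nu$ is $\lambda(\nu):=|N|$. See \cite{Sato} for these facts.

Fix $\alpha\in(0,1)$ and let
$$
m(\rd x)=x^{-1-\alpha}1_{[x>0]}\rd x,\qquad\mbox{so that }\ \Psi_m(z)=\Gamma(-\alpha)z^\alpha.
$$
As in \cite{GS}, a TS subordinator is a distribution $\mu=\ID_0(M)$ with $M(\rd x)=\eta g(x)m(\rd x)$, where $\eta>0$ and $g\ge0$ is a bounded Borel function with $g(0+)=1$. We denote it by $\TS(g,\eta)$, and we assume nothing more about $g$. By a change of variables and dominated convergence,
\begin{equation}\label{eq: decay}
-\log|\hat\mu(s)|\sim c|s|^\alpha\ \mbox{ as }|s|\to\infty,\qquad c:=\frac{\eta}{\alpha}\Gamma(1-\alpha)\cos(\pi\alpha/2).
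\end{equation}
In particular, $\mu$ has a bounded density.

We approximate $\mu$ by distributions $\ID(d,v,N)$ with $|N|<\infty$, taken from one of three classes:
\begin{itemize}
\item $\cC_1$ consists of the compound Poisson distributions. Here $d=v=0$, and the jumps may have either sign.
\item $\cC_2$ consists of the distributions on $[0,\infty)$. Here $d\ge0$, $v=0$, and the jumps are positive.
\item $\cC_3$ has no further restrictions.
\end{itemize}
If $F$ and $G$ are the distribution functions of $\mu$ and $\nu$, then their $L^p$ distance is $\|F-G\|_p$. Throughout, $D(\mu,\nu)$ is either this distance, for a fixed $p\in[1,\infty]$, or the total variation distance $\sup_I|\mu(I)-\nu(I)|$, with the supremum over Borel sets.

\section{Main Results}\label{sec: main}

For $r\in\{1,2,3\}$ and $\eps>0$, let
$$
\lambda_r(\eps)=\inf\{\lambda(\nu):\nu\in\cC_r,\ D(\mu,\nu)\le\eps\}.
$$
Let $K_\alpha$ be as in \eqref{eq: intro}, and set
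$$
\theta_1=1,\qquad\theta_2=\frac{2(1-\alpha)^2}{2-\alpha},\qquad
\theta_3=\frac{(1-\alpha)^2(2-\alpha)^2(9-2\alpha)}{(3-\alpha)^2(4-\alpha)}.
$$

\begin{thrm}\label{thrm: main}
Let $\mu=\TS(g,\eta)$ with $\alpha\in(0,1)$. For each $r\in\{1,2,3\}$ and each choice of $D$,
$$
\lim_{\eps\downarrow0}\frac{\lambda_r(\eps)}{(\log1/\eps)^{1+\alpha}}=\theta_rK_\alpha.
$$
The limit is the same if the approximating distributions may only have positive jumps.
\end{thrm}

Inverting this relation gives the best error for a given budget.

\begin{cor}
Under the same assumptions, as $\lambda\to\infty$,
$$
\inf\{D(\mu,\nu):\nu\in\cC_r,\ \lambda(\nu)\le\lambda\}
=\exp\left\{-(1+o(1))\left(\frac{\lambda}{\theta_rK_\alpha}\right)^{1/(1+\alpha)}\right\}.
$$
\end{cor}

For $\alpha=1/2$, which includes the inverse Gaussian distributions, we have $K_{1/2}=1/\sqrt3$, $\theta_2=1/3$, and $\theta_3=36/175$.

For comparison, the Poisson mixture $aZ(X/a)$ belongs to $\cC_1$, and by Proposition 2 of \cite{GS} its expected number of jumps is $\int(1-e^{-x/a})M(\rd x)\sim\eta|\Gamma(-\alpha)|a^{-\alpha}$. Its distribution function is constant between multiples of $a$, so its Kolmogorov error is at least a constant times $a$ for small $a$. Thus it needs at least of order $\eps^{-\alpha}$ jumps to reach Kolmogorov error $\eps$.

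Here is an informal explanation of the exponent $1+\alpha$. Let $\eps=e^{-L}$. By \eqref{eq: decay}, the exponents $\Psi_\nu$ and $\Psi_\mu$ must agree to within $e^{-L/2}$ on a piece of the imaginary axis whose length is of order $L^{1/\alpha}$. With positive jumps their difference is analytic in a half-plane, and this forces it to stay small up to distance of order $L\cdot L^{1/\alpha}$. At that distance $|\Psi_\mu|$ is of order $L^{1+\alpha}$, while a compound Poisson exponent is bounded by $2\lambda(\nu)$.

\section{Gaussian Quadrature and Simulation}\label{sec: quad}

Our proof that the constants in Theorem \ref{thrm: main} are attained includes a compactness argument. The right order can be reached by an explicit construction, which is also a step in that proof.

Let $B$ be a measure on $(0,\infty)$ with infinite support and with $\int x^jB(\rd x)<\infty$ for all $j\ge1$. Let $0<x_1<\dots<x_k$ and $\omega_1,\dots,\omega_k>0$ be the nodes and weights of the $k$-point Gaussian quadrature rule for $x^rB(\rd x)$. The nodes are the zeros of the $k$th orthogonal polynomial. They lie in the convex hull of the support, and the rule is exact for polynomials of degree less than $2k$, see Sections 3.3 and 3.4 of \cite{Szego}. Define
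$$
\mathcal G_{k,r}B=\sum_{j=1}^k\omega_jx_j^{-r}\delta_{x_j}.
$$
Then $\mathcal G_{k,r}B$ and $B$ give the same integral to every polynomial that is divisible by $x^r$ and has degree less than $2k+r$. We call such polynomials \emph{admissible}.

\begin{prop}\label{prop: gauss}
There is a constant $c_\alpha\in(0,1)$ with the following property. Fix $k\ge1$, $T>0$, and $\varrho\in(0,1]$, and set $\ell=k/(eT)$. Let $B(\rd x)=\phi(x)m(\rd x)$, where $\phi\ge0$ is bounded and $\inf_{(0,\ell]}\phi\ge\varrho\sup_{(0,\ell]}\phi>0$. Then
$$
B^\sharp:=\mathcal G_{k,1}\left(B|_{(0,\ell]}\right)+B|_{(\ell,\infty)}
$$
satisfies
$$
|B^\sharp|\le2\int\left(1\wedge\frac{k^2x}{c_\alpha\varrho\ell}\right)B(\rd x)
\quad\mbox{and}\quad
\sup_{|s|\le T}|\Psi_{B^\sharp}(is)-\Psi_B(is)|\le4^{-k}\int\left(1\wedge\frac x\ell\right)B(\rd x).
$$
\end{prop}

We will set aside a few absolutely continuous jumps to smooth out the atoms. Given a large $L$, let
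$$
x_0=\left(\frac{\eta}{8L}\right)^{1/\alpha},\qquad k=\lceil L\rceil,\qquad\ell=\frac{kx_0}{4e},
$$
and let $R$ be the uniform measure on $(0,x_0]$ with mass $2L$. Note that $R\le\eta m/4$. Thus, for large $L$, we have $R\le M$ and $x_0\le\ell$. Let $x_j,\omega_j$, $1\le j\le k$, be the nodes and weights for the measure $x(M-R)(\rd x)$ on $(0,\ell]$. All variables below are independent.

\medskip
\noindent\textbf{Algorithm 1.} Approximate simulation from $\TS(g,\eta)$.\\
\textbf{1.} Simulate $J_j\sim\Pois(\omega_j/x_j)$ for $j=1,\dots,k$.\\
\textbf{2.} Simulate $J\sim\Pois(2L)$, and $U_1,\dots,U_J$ uniform on $(0,x_0)$.\\
\textbf{3.} Simulate the compound Poisson variable $Y\sim\ID_0(M|_{(\ell,\infty)})$.\\
\textbf{4.} Return $\sum_{j=1}^kx_jJ_j+\sum_{j=1}^JU_j+Y$.

\begin{thrm}\label{thrm: alg}
Let $\nu_L\in\cC_1$ be the distribution of the output. For each choice of $D$, as $L\to\infty$,
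$$
\lambda(\nu_L)=\cO(L^{1+\alpha})\qquad\mbox{and}\qquad D(\mu,\nu_L)\le L^{\cO(1)}e^{-L}.
$$
\end{thrm}

Step 1 generates jumps of equal size together, and Step 3 has $\cO(L^{1-\alpha})$ jumps on average. So the expected number of random variables drawn is only $\cO(L)$. The nodes and weights are computed once. We treat them as exact and do not study rounding errors.

\section{Proofs}\label{sec: proofs}

Below, $\delta$ is a small fixed number. The letter $C$ and the implied constants may depend on $\mu$, $r$, $D$, and $\delta$, but not on $L$, $k$, $n$, or the arguments of the functions involved. The letter $C_0$ denotes constants that depend only on $\alpha$ and $\eta$. Both may change from line to line.

\subsection{The explicit construction}

We use Markov's observation that a $k$-point Gaussian rule does not overestimate the integral of a function whose $2k$th derivative is nonnegative. This holds because the Hermite interpolant at the doubled nodes lies below the function.

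\begin{lemma}\label{lemma: moments}
For every integer $j\ge1$ we have $\int x^j\,\rd\mathcal G_{k,r}B\le\int x^j\,\rd B$.
\end{lemma}

\begin{proof}
For $j\ge r$, apply Markov's observation to $x^{j-r}$. For $j<r$, let $P(x)=\prod_{i=1}^k(1-x/x_i)$. The polynomial $x^j(1-P^2[P^{-2}]_{r-1-j})$ is admissible and equals $x^j$ at the nodes. It is at most $x^j$ on $(0,\infty)$, since $P^{-2}$ has nonnegative Taylor coefficients.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: gauss}]
By exactness, the smallest node is
$$
x_1=\min_{f}\frac{\int_0^\ell x^2f(x)^2B(\rd x)}{\int_0^\ell xf(x)^2B(\rd x)},
$$
where $f$ ranges over nonzero polynomials of degree less than $k$. Hence $x_1\ge\varrho\ell y_k$, where $y_k$ is the smallest node for the Jacobi weight $x^{-\alpha}$ on $(0,1)$. By Theorem 8.1.2 of \cite{Szego}, $k^2y_k$ has a positive limit, so $c_\alpha:=\inf_kk^2y_k\in(0,1)$. Let $\xi=c_\alpha\varrho\ell/k^2\le x_1$. Markov's observation, applied to $1/(x+\xi)$, gives
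$$
\sum_j\frac{\omega_j}{x_j}\le2\sum_j\frac{\omega_j}{x_j+\xi}\le2\int_0^\ell\frac{x}{x+\xi}B(\rd x).
$$
Since $\xi\le\ell$, the first bound follows. Next, $[e^{-isx}-1]_{2k}$ is admissible. By Taylor's theorem and Lemma \ref{lemma: moments}, for $|s|\le T$,
$$
|\Psi_{B^\sharp}(is)-\Psi_B(is)|\le\frac{2(T\ell)^{2k+1}}{(2k+1)!}\int_0^\ell\left(\frac x\ell\right)^{2k+1}B(\rd x).
$$
As $n!\ge(n/e)^n$ and $T\ell=k/e$, the factor before the integral is at most $4^{-k}$.
\end{proof}

\begin{lemma}\label{lemma: smooth}
For each large $L$, let $R$ be the uniform measure on $(0,x_0]$ with mass $2L$, where $1/x_0=L^{\cO(1)}$. Suppose that each of $\mu'$ and $\nu'$ has the form $\ID(d,v,N)$, with $N\ge R$ concentrated on $(0,1]$ and $|d|+v+\int x\,\rd N=L^{\cO(1)}$. Then, for every probability measure $\kappa$,
$$
D(\mu'*\kappa,\nu'*\kappa)\le L^{\cO(1)}(\Delta+e^{-L}),\qquad\mbox{where }\ \Delta=\sup_{|s|\le4/x_0}|\hat\mu'(s)-\hat\nu'(s)|.
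$$
\end{lemma}

\begin{proof}
Convolution does not increase $D$, so we may drop $\kappa$. Write $\mu'=\mu''*\ID_0(R)$ and $\nu'=\nu''*\ID_0(R)$. Apart from its atom at zero, $\ID_0(R)$ is absolutely continuous. Hence
$$
\mu'-\nu'=e^{-2L}(\mu''-\nu'')+\varphi(x)\rd x,\qquad\hat\varphi=(\hat\mu''-\hat\nu'')e^{-2L}(e^{\hat R}-1).
$$
For $|s|\le4/x_0$ we have $|\hat\varphi(s)|\le\Delta+2e^{-2L}$. For other $s$ we have $|\hat R(s)|\le4L/(x_0|s|)\le L$, so that $|\hat\varphi(s)|\le8Le^{-L}/(x_0|s|)$. By Plancherel's theorem, $\|\varphi\|_2\le L^{\cO(1)}(\Delta+e^{-L})$.

If $Y$ has either distribution, then $\log\rE e^{\pm Y}\le|d|+v+2\int x\,\rd N$. So there is a $W=L^{\cO(1)}$ with $\mathrm P(|Y|\ge W+x)\le e^{-L-x}$ for $x\ge0$. The total variation distance is therefore at most $2e^{-L}+2e^{-2L}+\sqrt{2W}\|\varphi\|_2$, and so is the $L^\infty$ distance. The $L^1$ distance is at most $2W$ times this, plus $4e^{-L}$. Finally, $\|\cdot\|_p\le\|\cdot\|_1\vee\|\cdot\|_\infty$.
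\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: alg}]
We have $\ell=\cO(L^{1-1/\alpha})\to0$, so $1/2\le g\le2$ on $(0,\ell]$ for large $L$. Proposition \ref{prop: gauss} applies to $B=M-R$ with $T=4/x_0$ and $\varrho=1/8$, and $\nu_L=\ID_0(R+B^\sharp)$. It gives $|B^\sharp|=\cO((k^2/\ell)^\alpha)=\cO(L^{1+\alpha})$. Now use Lemma \ref{lemma: smooth}, with the common factor $\kappa=\ID_0(M|_{(1,\infty)})$. The exponential function is $1$-Lipschitz on the left half-plane, so $\Delta\le L^{\cO(1)}4^{-L}$.
\end{proof}

\subsection{An extremal problem for the stable L\'evy measure}

Fix $r\in\{1,2,3\}$ and set
$$
b=r-\alpha,\qquad\kappa_r=\frac{\theta_r\Gamma(1-\alpha)^2}{\alpha},\qquad m_k(\rd x)=e^{-x/k}m(\rd x),\qquad N_k=\mathcal G_{k,r}m_k.
$$
The nodes of $N_k$ are the zeros of the scaled Laguerre polynomial
$$
P_k(x)=\sum_{n=0}^k\frac{(-k)_n}{(b)_n\,n!}\left(\frac xk\right)^n.
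$$
As $k\to\infty$, these polynomials converge locally uniformly on $\mathbb C$ to
$$
P(x)=\sum_{n=0}^\infty\frac{(-x)^n}{(b)_n\,n!}=\Gamma(b)x^{(1-b)/2}J_{b-1}(2\sqrt x).
$$
We need three standard properties of this Bessel function, see Chapters VII and XV of \cite{Watson}. First, $P(x)=\prod_j(1-x/\xi_j)$ with all $\xi_j>0$. Second, $|P(x)|\le C(1+x)^{1/4-b/2}$ for $x>0$. Third, $P(x)=\cO(e^{(2+\gamma)\sqrt{|x|}})$ on $\mathbb C$ for each $\gamma>0$.

Let $d_k=\int x\,\rd(m_k-N_k)$ and $v_k=\int x^2\,\rd(m_k-N_k)$. Both are nonnegative by Lemma \ref{lemma: moments}. By exactness, $d_k=0$ if $r=1$, and $v_k=0$ if $r\le2$. Thus $\nu_k:=\ID(d_k,v_k,N_k)\in\cC_r$.

\begin{lemma}\label{lemma: laguerre}
The sequences $d_k$ and $v_k$ converge, and $|N_k|\to\kappa_r$. Further, the function $U=P^2[P^{-2}]_{r-1}$ satisfies $\int(1-U)\rd m\ge\kappa_r$.
\end{lemma}

\begin{proof}
Define a linear functional on polynomials by $I_k(x^j)=\Gamma(j-\alpha)k^{j-\alpha}$ for $j\ge0$. On polynomials that vanish at zero, it is integration against $m_k$. By the Chu--Vandermonde identity, for $0\le j<r$,
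\begin{equation}\label{eq: chu}
I_k(x^jP_k)=k^{j-\alpha}\Gamma(j-\alpha)\frac{(r-j)_k}{(b)_k}\longrightarrow\frac{\Gamma(j-\alpha)\Gamma(b)}{\Gamma(r-j)}.
\end{equation}
For such $j$, the polynomial $x^j(1-P_k[1/P_k]_{r-1-j})$ is admissible and equals $x^j$ at the nodes. Hence
$$
I_k(x^j)-\int x^j\,\rd N_k=I_k\left(x^jP_k[1/P_k]_{r-1-j}\right),
$$
which converges by \eqref{eq: chu}. This proves the claim about $d_k$ and $v_k$. Taking $j=0$ and using $I_k(1)\to0$ gives
$$
\lim_{k\to\infty}|N_k|=-\Gamma(b)\sum_{j=0}^{r-1}t_j\frac{\Gamma(j-\alpha)}{\Gamma(r-j)},
$$
where $t_0=1$, $t_1=1/b$, and $t_2=(b+2)/(2b^2(b+1))$ are the first Taylor coefficients of $1/P$. For $r=1,2,3$, this is $\Gamma(1-\alpha)^2/\alpha$ times, respectively,
$$
1,\qquad(1-\alpha)\left(1-\frac\alpha b\right),\qquad(1-\alpha)(2-\alpha)\left(\frac12-\frac\alpha b-\alpha(1-\alpha)t_2\right).
$$
The last bracket equals $(b-1)(b-2)(2b+3)/(b^2(b+1))$, so these three numbers are $\theta_1,\theta_2,\theta_3$.

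Now let $U_k=P_k^2[P_k^{-2}]_{r-1}$, which is nonnegative on $(0,\infty)$. The polynomial $1-U_k$ is admissible and equals $1$ at the nodes, so $|N_k|=\int(1-U_k)\rd m_k$. On $(0,1]$, the functions $(1-U_k)/x$ converge uniformly to $(1-U)/x$. On $(1,\infty)$ we have $1-U_k\le1$, and Fatou's lemma gives the final claim.
\end{proof}

The next two lemmas provide the two sides of the extremal problem. The first is used for the upper bound in Theorem \ref{thrm: main}, and the second for the lower bound.

\begin{lemma}\label{lemma: model}
For each $\delta>0$ there is a $\nu_*\in\cC_r$, with only positive jumps and with $\lambda(\nu_*)\le(1+\delta)\kappa_r$, such that $h=\Psi_{\nu_*}-\Psi_m$ satisfies
$$
|h(z)|\le C(|z|^2\wedge|z|^3)e^{-4\Re(1/z)},\qquad\Re z>0.
$$
\end{lemma}

\begin{proof}
The function $h_k=\Psi_{\nu_k}-\Psi_{m_k}$ is analytic for $\Re z>-1/k$ and continuous up to the boundary. By exactness and the choice of $d_k$ and $v_k$, it has a zero of order at least $2k$ at the origin. By Lemma \ref{lemma: moments},
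$$
\int(e^{x/k}-1)\rd N_k\le\int(e^{x/k}-1)\rd m_k=|\Gamma(-\alpha)|k^{-\alpha}.
$$
Also, $\Psi_{m_k}(z)=\Gamma(-\alpha)((z+1/k)^\alpha-k^{-\alpha})$. Together with Lemma \ref{lemma: laguerre}, this shows that $|h_k(z)|\le C|z+2|^2$ for $\Re z\ge-1/k$. The Blaschke factor $z/(z+2/k)$ has modulus one on the boundary of this half-plane. Dividing $h_k(z)/(z+2)^2$ by its $2k$th power and using the maximum principle gives
$$
|h_k(z)|\le C|z+2|^2\left|1+\frac2{kz}\right|^{-2k}.
$$

Along a subsequence, $N_k$ converges weakly on the compact space $[0,\infty]$ to a measure $N_\infty$ of mass $\kappa_r$. Let $\nu_\infty=\ID(\lim d_k,\lim v_k,N_\infty|_{(0,\infty)})\in\cC_r$ and $h_\infty=\Psi_{\nu_\infty}-\Psi_m$. Passing to the limit gives
\begin{equation}\label{eq: h inf}
|h_\infty(z)-N_\infty(\{\infty\})|\le C|z+2|^2e^{-4\Re(1/z)},\qquad\Re z>0,
\end{equation}
and letting $z\downarrow0$ shows that $N_\infty(\{\infty\})=0$.

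To gain the factor $|z|^3$ we average over dilations. Let $\chi$ be a smooth probability density with compact support in $(1,1+\delta)$, and define $\nu_*$ by
$$
\Psi_{\nu_*}(z)=\int\chi(t)t^\alpha\Psi_{\nu_\infty}(z/t)\rd t.
$$
Then $\nu_*\in\cC_r$ has positive jumps, and $\lambda(\nu_*)\le(1+\delta)\kappa_r$. Since $t^\alpha\Psi_m(z/t)=\Psi_m(z)$, we have $h(z)=\int\chi(t)t^\alpha h_\infty(z/t)\rd t$. For $|z|\ge1$ the claim follows from \eqref{eq: h inf}.

For $|z|<1$, let $f_0(\zeta)=h_\infty(1/\zeta)$ and $f_j(\zeta)=-\int_0^\infty f_{j-1}(\zeta+y)\rd y$ for $j=1,2,3$. Then $f_j'=f_{j-1}$, and $|f_j(\zeta)|\le Ce^{-4\Re\zeta}$ when $\Re\zeta>0$ and $|\zeta|\ge1$. Three integrations by parts give
$$
h(z)=-z^3\int(\chi(t)t^\alpha)'''f_3(t/z)\rd t,
$$
which proves the claim.
\end{proof}

\begin{lemma}\label{lemma: V}
For each $\delta>0$ there is an entire function $V(x)=1+\sum_{n\ge r}a_nx^n$, with real coefficients, such that:\\
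1. $V$ is nonnegative, bounded, and Lebesgue integrable on $(0,\infty)$;\\
2. $|V(x)|\le Ce^{4\sqrt{\vartheta|x|}}$ on $\mathbb C$, for some $\vartheta<1$;\\
3. $\int(1-V)\rd m\ge\kappa_r-\delta$;\\
4. if $r$ is odd, then $(-1)^na_n\ge0$ for all $n$.
\end{lemma}

\begin{proof}
For $\gamma\in(0,1)$ let
$$
\Pi(x)=P(x)^2\left(\frac{\sin(\gamma\sqrt x)}{\gamma\sqrt x}\right)^4,\qquad V_\gamma=\Pi\,[1/\Pi]_{r-1},\qquad V(x)=V_\gamma\left(\frac{x}{(1+2\gamma)^2}\right).
$$
The function $\Pi$ is a product of factors $1-x/\xi$ with $\xi>0$. So $1/\Pi$ has nonnegative Taylor coefficients, and $V_\gamma\ge0$ on $(0,\infty)$. As $x\to\infty$ we have $V_\gamma(x)=\cO(x^{\alpha-5/2})$, which gives Part 1. Part 2 follows from $V_\gamma(x)=\cO(e^{(4+7\gamma)\sqrt{|x|}})$.

As $\gamma\downarrow0$, we have $V_\gamma\to U$ locally uniformly on $\mathbb C$, and $V_\gamma(x)\le C(1+x)^{\alpha-1/2}$ for $x>0$, uniformly in $\gamma$. By dominated convergence,
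$$
\int(1-V)\rd m=(1+2\gamma)^{-2\alpha}\int(1-V_\gamma)\rd m\longrightarrow\int(1-U)\rd m.
$$
By Lemma \ref{lemma: laguerre}, Part 3 holds for small $\gamma$.

Finally, write $\Pi(-y)=\sum e_ny^n$. The $e_n$ are elementary symmetric functions of positive numbers, so $0\le ne_n\le e_1e_{n-1}$. This gives Part 4 for $r=1$. For $r=3$ and $n\ge3$, the coefficient of $y^n$ in $V_\gamma(-y)$ is
$$
e_n-e_1e_{n-1}+(e_1^2-e_2)e_{n-2}\ge e_1^2e_{n-2}\left(\frac12-\frac1{n-1}\right)\ge0,
$$
as required.
\end{proof}

\subsection{Scaling}

For large $L$, let $w(t)=(1-|t|^\alpha)_+$ and
$$
S=(L/c)^{1/\alpha},\qquad\sigma=\frac{2\pi(1+\alpha)}{\alpha L},\qquad\Lambda=\frac S\sigma.
$$
Direct substitution gives
\begin{equation}\label{eq: const}
\eta\kappa_r\Lambda^\alpha=\theta_rK_\alpha L^{1+\alpha},
\end{equation}
and \eqref{eq: decay} gives
\begin{equation}\label{eq: profile}
|\hat\mu(s)|=\exp\{-L+Lw(s/S)+o(L)\}\quad\mbox{uniformly for }|s|\le S.
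\end{equation}
We chose $\sigma$ so that $\frac L{4\pi}w(t/\sigma)$ is a probability density. Let
$$
q(x)=\frac L{4\pi}\int e^{itx}w(t/\sigma)\rd t,\qquad Q(z)=\frac L{4\pi}\int\frac{w(t/\sigma)}{z-it}\rd t.
$$
For $y>0$, let $w_y(t)=\frac1\pi\int\frac{y\,w(u)}{y^2+(t-u)^2}\rd u$ be the Poisson integral of $w$. It converges uniformly to $w$ as $y\downarrow0$. In both halves of the proof of Theorem \ref{thrm: main}, we pass from the extremal problem to $\mu$ by replacing $1/z$ with $Q(z)$.

\begin{lemma}\label{lemma: Q}
1. The function $Q$ is odd and analytic off the segment $[-i\sigma,i\sigma]$, and it extends continuously to the imaginary axis from each side. For $y>0$ and $t\in\mathbb R$,
$$
4\Re Q(\sigma(y+it))=Lw_y(t)\ge0\qquad\mbox{and}\qquad4\Re Q(i\sigma t\pm0)=\pm Lw(t).
$$
2. For $|z|\ge2\sigma$ we have $Q(z)=z^{-1}-\sigma_0^2z^{-3}+\cO(\sigma^4|z|^{-5})$, where $0\le\sigma_0\le\sigma$. For $\Re z>0$,
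$$
1\wedge|Q(z)-1/z|\le C(1\wedge\sigma^2|z|^{-3}).
$$
3. We have $0\le q\le1$ and $1-q(x)\le\sigma|x|$. For $\Re z>0$, $Q(z)=\int_0^\infty e^{-zx}q(x)\rd x$.
\end{lemma}

\begin{proof}
The function $w$ is even, H\"older continuous, and compactly supported, so its Cauchy integral has continuous boundary values. The rest of Part 1 follows by taking real parts. For Part 2, expand $1/(z-it)$ in powers of $t/z$. The second bound is trivial for $|z|<2\sigma$, since then $\sigma^2|z|^{-3}\ge1/(8\sigma)$. In Part 3, $q\ge0$ by P\'olya's criterion, since $w$ is convex on $(0,\infty)$. The other claims are immediate.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lemma: f}
Let $V$ be as in Lemma \ref{lemma: V}. For each large $L$ there is a function $f(x)=\int_{-\sigma}^\sigma e^{itx}\rho(t)\rd t$, real on $\mathbb R$, such that:\\
1. $|\rho(t)|\le Ce^{Lw(t/\sigma)}$;\\
2. $f^{(j)}(0)=0$ for $0\le j<r$, and, if $r$ is odd, $f\le0$ on $(-\infty,0)$;\\
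3. $|f(x)-q(x)+V(x)|\le C\sigma^{2/3}(1\wedge x)$ for $x>0$.
\end{lemma}

\begin{proof}
Let
$$
H(\zeta)=\zeta\int_0^\infty e^{-y}V(\zeta y)\rd y=\zeta+\sum_{n\ge r}n!\,a_n\zeta^{n+1}.
$$
Since $4\sqrt{\vartheta|\zeta|y}\le\vartheta y+4|\zeta|$, this is an entire function of exponential type at most $4$. For $\zeta>0$, and hence for $\Re\zeta>0$, we have $H(\zeta)=\int_0^\infty e^{-x/\zeta}V(x)\rd x$. Thus $H$ is bounded on the closed right half-plane. The Phragm\'en--Lindel\"of theorem (Theorem 6.2.4 of \cite{Boas}) now gives $|H(\zeta)|\le Ce^{4|\Re\zeta|}$ on $\mathbb C$. In particular $H$ is bounded for $\Re\zeta\ge-1$, and so, by Cauchy's estimate, it is Lipschitz for $\Re\zeta\ge0$.

Define
$$
u(x)=\frac1{2\pi i}\oint e^{zx}H(Q(z))\rd z,\qquad f=q-u,
$$
where the contour surrounds $[-i\sigma,i\sigma]$. Collapsing it onto this segment gives
$$
u(x)=\frac1{2\pi}\int_{-\sigma}^\sigma e^{itx}\{H(Q(it+0))-H(Q(it-0))\}\rd t.
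$$
Part 1 follows from the bound on $H$, Lemma \ref{lemma: Q}, and the definition of $q$.

A function that is analytic off the segment and vanishes at infinity is, for $\Re z>0$, the Laplace transform of the corresponding contour integral. Hence $q_n(x)=\frac1{2\pi i}\oint e^{zx}Q(z)^{n+1}\rd z$ agrees, for $x>0$, with the $(n+1)$-fold convolution of $q1_{(0,\infty)}$. So $0\le q_n(x)\le x^n/n!$ for $x>0$. Since $Q$ is odd, $q_n(-x)=(-1)^nq_n(x)$. Now
$$
f=-\sum_{n\ge r}n!\,a_nq_n,
$$
which shows that $f$ is real and, by Part 4 of Lemma \ref{lemma: V}, gives Part 2.

The Laplace transform of $u-V$ is $H(Q(z))-H(1/z)$. By Lemma \ref{lemma: Q} and the Lipschitz property, it is at most $C(1\wedge\sigma^2|z|^{-3})$ in modulus for $\Re z>0$. Invert it along a vertical line, subtract the value $u(0)-V(0)=0$, and let the line approach the imaginary axis. For $x>0$ this gives
$$
|u(x)-V(x)|\le C\int(1\wedge|t|x)(1\wedge\sigma^2|t|^{-3})\rd t\le C\sigma^{2/3}(1\wedge x),
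$$
which is Part 3.
\end{proof}

\begin{lemma}\label{lemma: fourier}
Let $\mu=\TS(g,\eta)$, $\nu_n\in\cC_r$, and $L_n\to\infty$. Suppose that, for some $\delta>0$,
$$
|\hat\nu_n(s)-\hat\mu(s)|\le C(1+|s|)e^{-(1+\delta)L_n},\qquad s\in\mathbb R.
$$
Then $\liminf_n\lambda(\nu_n)/L_n^{1+\alpha}\ge\theta_rK_\alpha$.
\end{lemma}

\begin{proof}
We drop the index $n$ and write $\nu=\ID(d,v,N)$. By \eqref{eq: profile}, for large $L$ and $|s|\le S$, we have $|\hat\nu(s)/\hat\mu(s)-1|\le e^{-Lw(s/S)-\delta L/2}\le1/2$. The function $\Psi_\nu(-is)-\Psi_\mu(-is)$ is a continuous logarithm of this ratio and vanishes at zero, so it is the principal logarithm. Hence
$$
|\Psi_\nu(-i\Lambda t)-\Psi_\mu(-i\Lambda t)|\le2e^{-Lw(t/\sigma)-\delta L/2},\qquad|t|\le\sigma.
$$
Take $V$, $f$, and $\rho$ from Lemmas \ref{lemma: V} and \ref{lemma: f}, and integrate the difference of the exponents against $\rho$. The drift and the Gaussian part contribute $d\Lambda f'(0)+v\Lambda^2f''(0)/2$, which is zero because $\nu\in\cC_r$. As $f(0)=0$, Fubini's theorem gives
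\begin{equation}\label{eq: test}
\int f(\Lambda x)N(\rd x)=\int f(\Lambda x)M(\rd x)+o(1).
\end{equation}

Since $q\le1$ and $V\ge0$, we have $f\le1+o(1)$ uniformly on $(0,\infty)$. On $(-\infty,0)$, either $f\le0$ (if $r$ is odd) or $N$ vanishes (if $r=2$). So the left side of \eqref{eq: test} is at most $(1+o(1))\lambda(\nu)$. On $(0,\infty)$ we also have $|f(x)|\le C(1\wedge x)$ and $f\to1-V$ pointwise. By dominated convergence,
$$
\Lambda^{-\alpha}\int f(\Lambda x)M(\rd x)=\eta\int f(x)g(x/\Lambda)m(\rd x)\longrightarrow\eta\int(1-V)\rd m.
$$
By Lemma \ref{lemma: V}, we can choose $V$ so that the last integral exceeds any given number below $\kappa_r$. The result follows from \eqref{eq: const}.
\end{proof}

When $\mu$ has heavy tails, a bound in $L^p$ need not give the hypothesis of Lemma \ref{lemma: fourier} with the same exponential rate. An Esscher transform deals with this.

\begin{proof}[Proof of the lower bound in Theorem \ref{thrm: main}]
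Total variation dominates the $L^\infty$ distance, so it suffices to treat $L^p$. Let $\nu_n=\ID(d_n,v_n,N_n)\in\cC_r$ be any sequence whose distribution functions satisfy $\|F-G_n\|_p\le\eps_n\to0$. Then $\nu_n\to\mu$ weakly. Fix $\delta\in(0,1)$ and let $\pi_n=N_n((-\infty,-\delta))$. Let $\nu_n'=\ID(d_n,v_n,N_n|_{[-\delta,\infty)})$, with distribution function $G_n'$. Note that $0\le G_n-G_n'\le\pi_n$.

By the criterion for weak convergence of infinitely divisible distributions (Theorem 8.7 of \cite{Sato}), $\pi_n\to0$, and the sequences
$$
v_n+\int(1\wedge x^2)N_n(\rd x)\qquad\mbox{and}\qquad d_n+\int\big((-1)\vee(x\wedge1)\big)N_n(\rd x)
$$
are bounded. It follows that $\nu_n'\to\mu$ weakly, and that $\sup_n\Psi_{\nu_n'}(y)<\infty$ for each $y>0$. Markov's inequality then gives
\begin{equation}\label{eq: left tail}
G_n'(x)\le Ce^{(1+1/\delta)x},\qquad x\in\mathbb R.
\end{equation}
Here and in the rest of this proof, constants may depend on the sequence $(\nu_n)$.

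For $x\in[-\delta/2,0]$ we have $F(x)=0$ and $G_n(x)\ge(1-e^{-\pi_n})G_n'(\delta/2)$. Moreover, $G_n'(\delta/2)\to F(\delta/2)>0$, since zero is in the support of a driftless subordinator. Hence $\pi_n\le C\eps_n$. Split the next integral at $x=-\delta\log(1/\eps_n)$. Using \eqref{eq: left tail} to the left of this point and H\"older's inequality to the right, we get
$$
\int e^{-x}|G_n'(x)-F(x)|\rd x\le C\eps_n+\eps_n^{-\delta}(\eps_n+\pi_n)\le C\eps_n^{1-\delta}.
$$
Integration by parts now gives
$$
\left|\int e^{(is-1)x}(\nu_n'-\mu)(\rd x)\right|\le C(1+|s|)\eps_n^{1-\delta}.
$$

Let $\tilde\nu_n$ and $\tilde\mu$ be the probability measures proportional to $e^{-x}\nu_n'(\rd x)$ and $e^{-x}\mu(\rd x)$. The case $s=0$ compares the normalizing constants, so the characteristic functions of $\tilde\nu_n$ and $\tilde\mu$ also differ by at most $C(1+|s|)\eps_n^{1-\delta}$. Further, $\tilde\mu=\TS(e^{-x}g(x),\eta)$, $\tilde\nu_n\in\cC_r$, and $\lambda(\tilde\nu_n)\le e^\delta\lambda(\nu_n)$. Lemma \ref{lemma: fourier}, with $L_n=\frac{1-\delta}{1+\delta}\log(1/\eps_n)$, yields
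$$
\liminf_{n\to\infty}\frac{\lambda(\nu_n)}{(\log1/\eps_n)^{1+\alpha}}\ge e^{-\delta}\left(\frac{1-\delta}{1+\delta}\right)^{1+\alpha}\theta_rK_\alpha.
$$
It remains to let $\delta\downarrow0$.
\end{proof}

\subsection{The upper bound}

The error $h$ in Lemma \ref{lemma: model} is not small enough on the imaginary axis. A small signed correction to the L\'evy measure repairs this.

\begin{lemma}\label{lemma: correction}
Let $h$ be as in Lemma \ref{lemma: model}, and let $\tilde h(z)=h(z)e^{4/z-4Q(z)}$. For large $L$ there is a real function $\psi$ with $|\psi|\le C\sigma^2$ such that, for $\Re z>0$,
$$
\tilde h(z)=h(z)+\int_0^\infty e^{-zx}\psi(x)\rd x\qquad\mbox{and}\qquad|\tilde h(z)|\le C|z|^2e^{-4\Re Q(z)}.
$$
\end{lemma}

\begin{proof}
The bound on $\tilde h$ is immediate. Let $E=\tilde h-h$. By Lemmas \ref{lemma: model} and \ref{lemma: Q},
$$
|E(z)|=|h(z)e^{4/z}|\,|e^{-4Q(z)}-e^{-4/z}|\le C|z|^3\cdot\sigma^2|z|^{-3}=C\sigma^2.
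$$
If $v_*$ is the Gaussian variance of $\nu_*$, then for $|z|\ge1$,
$$
E(z)=\left(\tfrac12v_*z^2+\cO(|z|)\right)\left(4\sigma_0^2z^{-3}+\cO(\sigma^2|z|^{-5})\right).
$$
So $E(z)-2v_*\sigma_0^2/(1+z)$ is analytic and $\cO(\sigma^2(1+|z|)^{-2})$ on the right half-plane. By Laplace inversion, along lines approaching the imaginary axis, it is the transform of a function bounded by $C\sigma^2$. Adding $2v_*\sigma_0^2e^{-x}$ to this function gives $\psi$. It is real because $E$ is real on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thrm: main}]
Fix a small $\delta\in(0,1/2)$. Choose $\beta\in(0,1]$ with $|g-1|\le\delta/2$ on $(0,\beta]$. Choose $y>0$ with $y^\alpha\le\delta$ and $\|w_y-w\|_\infty\le\delta$. Set $\tau=yS$ and $\eta'=(1-\delta)\eta$, and take $L$ large. We handle most of $M$ with a rescaled copy of $\nu_*$, and the remainder with Proposition \ref{prop: gauss}.

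\emph{Step 1: the construction.} Let
$$
\Phi(z)=\eta'\Lambda^\alpha\left\{\tilde h\left(\frac{z+\tau}\Lambda\right)-\tilde h\left(\frac\tau\Lambda\right)\right\},\qquad\Re z\ge0.
$$
By Lemma \ref{lemma: correction}, $\Phi=\Psi_{\bar\nu}-\Psi_A+\Psi_{A'}$, where
$$
\Psi_{\bar\nu}(z)=\eta'\Lambda^\alpha\left\{\Psi_{\nu_*}\left(\frac{z+\tau}\Lambda\right)-\Psi_{\nu_*}\left(\frac\tau\Lambda\right)\right\},
$$
$$
A(\rd x)=\eta'e^{-\tau x}m(\rd x),\qquad A'(\rd x)=\eta'\Lambda^{1+\alpha}e^{-\tau x}\psi(\Lambda x)\rd x.
$$
Here $\bar\nu=\ID(\bar d,\bar v,\bar N)\in\cC_r$, with $|\bar d|+\bar v=L^{\cO(1)}$. The measure $\bar N$ is $\eta'\Lambda^\alpha e^{-\tau x}$ times the image of the L\'evy measure of $\nu_*$ under $x\mapsto x/\Lambda$. In particular,
\begin{equation}\label{eq: main mass}
|\bar N|\le(1-\delta)(1+\delta)\eta\kappa_r\Lambda^\alpha\le\theta_rK_\alpha L^{1+\alpha}.
\end{equation}
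The density of the signed measure $A'$ with respect to $m$ is bounded in modulus by
$$
C\sigma^2\sup_{x>0}(\Lambda x)^{1+\alpha}e^{-\tau x}\le C\sigma^2(\Lambda/\tau)^{1+\alpha}\le C\sigma^{1-\alpha},
$$
which is at most $\delta\eta/8$ for large $L$. Let $x_0=(\delta\eta/(16L))^{1/\alpha}$, and let $R$ be the uniform measure on $(0,x_0]$ with mass $2L$, so that $R\le\delta\eta m/8$. Then
$$
B:=(M-A+A'-R)|_{(0,\beta]}
$$
has the form $\eta\phi(x)m(\rd x)$, where
$$
\delta/4\le\phi(x)\le2\delta+(1\wedge\tau x)\le2,\qquad0<x\le\beta.
$$
Thus $B$ is a positive measure. Since $\tau^\alpha\le\delta S^\alpha$,
\begin{equation}\label{eq: B small}
\int(1\wedge tx)B(\rd x)\le C_0(\delta t^\alpha+\tau^\alpha)\le C_0\delta t^\alpha,\qquad t\ge S.
\end{equation}

Apply Proposition \ref{prop: gauss} to $B$ with $k=\lceil L\rceil$, $T=S$, and $\varrho=\delta/8$. This is allowed because $\ell=k/(eS)\to0$. Define
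$$
\nu'=\ID\left(\bar d,\bar v,\bar N|_{(0,\beta]}+R+B^\sharp\right),\qquad\mu'=\ID_0(M|_{(0,\beta]}),\qquad\kappa=\ID_0(M|_{(\beta,\infty)}).
$$
Then $\mu=\mu'*\kappa$. Our approximation is $\nu=\nu'*\kappa$, which belongs to $\cC_r$ and has only positive jumps.

\emph{Step 2: the number of jumps.} By Proposition \ref{prop: gauss} and \eqref{eq: B small}, we have $|B^\sharp|\le C_0\delta(kS/\delta)^\alpha\le C_0\delta^{1-\alpha}L^{1+\alpha}$. Also, $|R|+\lambda(\kappa)=\cO(L)$. With \eqref{eq: main mass}, this gives, for large $L$,
\begin{equation}\label{eq: total mass}
\lambda(\nu)\le(\theta_rK_\alpha+C_0\delta^{1-\alpha})L^{1+\alpha}.
\end{equation}

\emph{Step 3: the error.} On $(\beta,\infty)$, the measures $\bar N$, $A$, and $A'$ have total variation at most $L^{\cO(1)}e^{-\tau\beta}$. This is $o(e^{-L})$, because $\tau/L\to\infty$. Hence, uniformly on the imaginary axis,
\begin{equation}\label{eq: split}
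\Psi_{\nu'}-\Psi_{\mu'}=\Phi+(\Psi_{B^\sharp}-\Psi_B)+o(e^{-L}).
\end{equation}
Let $|s|\le4/x_0$. Since $4/x_0=\cO(S)$, we have $|\tau-is|/\Lambda=\cO(\sigma)$. Note that $\Lambda^\alpha\sigma^2=\cO(L^{\alpha-1})\to0$. By Lemmas \ref{lemma: Q} and \ref{lemma: correction},
$$
|\Phi(-is)|\le o(1)\left(e^{-Lw_y(s/S)}+e^{-Lw_y(0)}\right)\le o(1)\left(1\wedge e^{-Lw(s/S)+\delta L}\right).
$$

If also $|s|\le S$, then the middle term in \eqref{eq: split} is at most $L^{\cO(1)}4^{-L}=o(e^{-L})$ in modulus. So the last bound holds for the whole of \eqref{eq: split}. The distribution $\mu'$ is TS with the same $\eta$, so it satisfies \eqref{eq: profile}. Therefore
$$
|\hat\nu'(s)-\hat\mu'(s)|\le2|\hat\mu'(s)|\,|\Psi_{\nu'}(-is)-\Psi_{\mu'}(-is)|\le e^{-(1-2\delta)L}.
$$
If $S<|s|\le4/x_0$, then \eqref{eq: B small} gives
$$
\Re(\Psi_{B^\sharp}-\Psi_B)(-is)\le\int(1-\cos sx)B(\rd x)\le C_0\delta|s|^\alpha.
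$$
By \eqref{eq: decay} and \eqref{eq: split}, both $|\hat\mu'(s)|$ and $|\hat\nu'(s)|$ are then at most $e^{-(1-C_0\delta)c|s|^\alpha}\le e^{-(1-C_0\delta)L}$, provided that $C_0\delta<1$.

Lemma \ref{lemma: smooth} now applies. After enlarging $C_0$, it gives $D(\mu,\nu)\le e^{-(1-C_0\delta)L}$ for all large $L$. Given a small $\eps$, take $L=\log(1/\eps)/(1-C_0\delta)$. By \eqref{eq: total mass},
$$
\limsup_{\eps\downarrow0}\frac{\lambda_r(\eps)}{(\log1/\eps)^{1+\alpha}}\le\frac{\theta_rK_\alpha+C_0\delta^{1-\alpha}}{(1-C_0\delta)^{1+\alpha}}.
$$
Letting $\delta\downarrow0$ gives the upper bound. Since $\nu$ has only positive jumps, the last sentence of the theorem follows as well.
\end{proof}

\section{Extensions}\label{sec: ext}

\subsection{Other metrics}

Theorem \ref{thrm: main} also holds for the L\'evy, Prokhorov, and discrepancy metrics. Each is at most the total variation distance. Since $\mu$ has a bounded density, each is also at least a constant times $\|F-G\|_\infty$, see \cite{GibbsSu}. Multiplying $\eps$ by a constant does not change the limit.

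\subsection{The role of the assumptions}

Our lower bound uses the fact that the target has no negative jumps, since the test function $f$ is controlled on $(-\infty,0)$ only through its sign. It therefore says nothing about the bilateral distributions and normal variance mixtures considered in \cite{GS}.

The assumption $\alpha<1$ is needed for more than finite variation. It makes $w$ convex on $(0,\infty)$, which gives the sign of $f$. It also gives $S/L\to\infty$, so the construction needs to change $M$ only on an arbitrarily short interval $(0,\beta]$. This is why $g$ does not appear in the answer. Both properties fail for spectrally positive distributions with $\alpha\in(1,2)$. We do not know the optimal number of jumps in that case, or how it depends on the tempering.

\end{document}
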